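# Smooth markets with fluctuating learning rates: A sharp threshold for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balduzzi et al. (2020) proved that stable fixed points of smooth markets attract gradient ascent for all constant learning rates. Learning rates are seldom constant in practice. We allow each of $n$ firms to vary its rate arbitrarily within a factor $R$, and determine how strongly the firms can be coupled before convergence fails. The critical coupling has order $1/\log\min(n,R)$ throughout the range of parameters, and is asymptotic to $\pi/(2\log\min(n,R))$ when both are large. The original theorem is the case $R=1$. We also prove a global version for nonlinear markets, which covers arbitrary update orders in discrete time.

> *"If a man does not keep pace with his companions, perhaps it is because he hears a different drummer."*
> – from **Walden** by Thoreau (1854)

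## 1 Introduction

Agents that learn together rarely share a clock. They warm up, slow down, pause and take turns. A guarantee about their collective behavior should survive such changes of pace.

Smooth markets, or SM-games, are games whose interactions are pairwise zero-sum. Balduzzi et al. (2020, theorem 5) showed that their stable fixed points are attracting whatever learning rates the firms choose. The proof uses an aggregate forecast as a Lyapunov function. However, the forecast is weighted by the learning rates, so it changes whenever they do. This paper determines how much change a market can absorb.

### 1.1 Overview

The **coupling** $\kappa$ of a fixed point compares the strength of the interactions to the concavity of profits. Suppose each firm's rate varies within a factor $R$ of its own base rate. The main result, theorem 6, identifies the largest coupling for which convergence is guaranteed:

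$$\kappa^*(n,R)\asymp\frac1{\log m},\qquad \kappa^*(n,R)\sim\frac{\pi}{2\log m}\ \text{ as }m\to\infty,\qquad m:=\min(n,R).$$

Section 2 presents two markets that are destabilized by their schedules. Section 3 develops the tools for convergence. Forecasts handle couplings of order $1/\sqrt R$. Reaching $1/\log R$ and $1/\log n$ takes two quantities that measure **whole trajectories**. Section 4 gives **(i)** the sharp local threshold, **(ii)** global exponential convergence, and **(iii)** convergence in discrete time.

### 1.2 Related work

Robustness to constant rates goes back to Rosen (1965). Chasnov et al. (2020) prove it for two-player zero-sum games. Ghosh (2026) proves extensive results for best-response dynamics with constant speeds, and observes that taking turns can destroy convergence.

The standard guarantee for arbitrary schedules is diagonal dominance (Chazan & Miranker, 1969; Bertsekas & Tsitsiklis, 1989). It replaces interactions by their absolute values, and so cannot certify all markets with coupling above order $1/\sqrt n$. For example, a skew conference matrix has norm $\sqrt{n-1}$, whereas its entrywise absolute value has spectral radius $n-1$. Kozyakin (1990; 1991) studies asynchronous linear systems without delays, including non-symmetric ones, and shows that their stability has no general algebraic criterion. The logarithmic threshold appears to be new, even for linear systems.

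Several ideas are borrowed. Example 2 exploits the logarithmic growth of triangular truncation (Kwapień & Pełczyński, 1970), which Oswald (1994) connected to relaxation methods. The quantity $T_\lambda$ below is, for scalar paths, the truncated variation (Łochowski, 2011). Its integral is a squared interpolation seminorm of the kind studied by Pisier & Xu (1987). Their logarithmic estimates for that space are the linear, scalar precursor of proposition 4. The proofs also adapt nonlinear interpolation (Tartar, 1972), the boundary energy of Douglas (1931), and the small-gain argument (Zames, 1966).

### 1.3 Caveat

The threshold is a worst case over markets, and particular markets may tolerate more. Each firm has one learning rate at each time and observes its current gradient exactly. Delays, noise and preconditioning are not covered. Our discrete-time result concerns the dependence on $n$ only.

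### 1.4 Notation

Firm $i$ controls $w_i\in\mathbb R^{d_i}$. No threshold depends on the dimensions $d_i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm in time. Logarithms are natural, and $\Delta_hv(t):=v(t+h)-v(t)$. Positive constants $c,C$ may change from line to line. All proofs are deferred to the appendix.

## 2 Markets and schedules

An **SM-game** has profits

$$\pi_i(w)=f_i(w_i)+\sum_{j\ne i}g_{ij}(w_i,w_j),\qquad g_{ij}(w_i,w_j)+g_{ji}(w_j,w_i)=0,$$

where all functions are $C^2$. Put $\xi_i:=\nabla_{w_i}\pi_i$. The Jacobian of $\xi$ is $S+A$, where $A$ is antisymmetric and $S$ is block diagonal with blocks $\nabla^2_{ii}\pi_i$.

A fixed point $w^*$, meaning a zero of $\xi$, is **stable** if $S(w^*)\prec0$. Its **coupling** is

$$\kappa:=\|A(w^*)\|\,/\,\lambda_{\min}(-S(w^*)).$$

We study the dynamics

$$\dot w_i=\eta_i(t)\,\xi_i(w).\tag{1}$$

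**Definition 1 (schedules).** For $1\le R<\infty$, an **$R$-schedule** with base rates $a_1,\dots,a_n>0$ consists of measurable functions $\eta_i(t)\in[a_i,Ra_i]$. An **$\infty$-schedule** consists of locally integrable $\eta_i\ge0$ with $\int_0^\infty\eta_i=\infty$. A **round** is a time interval on which $\int\eta_i\ge1$ for every $i$. Let $r(t)$ be the largest number of non-overlapping rounds in $[0,t]$.

The base rates are unrestricted. Thus $R$ limits how much one firm's rate changes over time, and the $1$-schedules are all the constant positive rates.

**Definition 2 (robustness).** A fixed point is **$R$-robust** if there are a neighborhood $U$ and constants $c,C$ such that

$$|w(t)-w^*|\le Ce^{-c\,r(t)}|w(0)-w^*|\tag{2}$$

for every $R$-schedule and every $w(0)\in U$. For finite $R$, the choice of $U,c,C$ may depend on the base rates. The **critical coupling** $\kappa^*(n,R)$ is the supremum of those $\kappa$ for which every stable fixed point with coupling at most $\kappa$, in every $n$-firm SM-game, is $R$-robust.

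For finite $R$, condition (2) is exponential decay in $t$.

### 2.1 Problems with resonance

**Example 1 (two firms).** Let $\pi_1=\kappa w_1w_2-\frac12w_1^2$ and $\pi_2=-\kappa w_1w_2-\frac12w_2^2$.

This is the minimal SM-game of Balduzzi et al., rescaled. Its trajectories rotate. If each firm speeds up during the appropriate quarter turns, the rotation gains amplitude, like a child pumping a swing.

### 2.2 Problems with taking turns

**Example 2 (a relay).** Take $k\ge3$ scalar firms with

$$\pi_i=-\tfrac12w_i^2+\sum_{j\ne i}A_{ij}w_iw_j,\qquad A_{ij}=\frac{\gamma}{k\sin(\pi(i-j)/k)},\qquad A_{ii}=0.$$

The coupling is less than $\gamma$. Yet when the firms take turns, each one finds all the others pushing it in the same direction. The pushes add up to order $\gamma\log k$.

**Lemma 1 (schedules can destabilize).** *Let $n\ge2$ and $m=\min(n,R)$.*

1. *If $1<R\le2$, then $\kappa^*(n,R)\le8\pi/(R-1)$.*
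2. *As $m\to\infty$, we have $1/\kappa^*(n,R)\ge\frac2\pi\log m-O(\log\log m)$.*

## 3 From firms to markets

### 3.1 How far forecasts go

The forecast argument tolerates some fluctuation if its weights are held at the base rates.

**Proposition 2 (small fluctuations).** *Let $R<\infty$. A stable fixed point of an SM-game is $R$-robust if $\kappa(R-1)<2\sqrt R$.*

This matches lemma 1 up to a constant near $R=1$. For large $R$ it leaves an exponential gap.

### 3.2 Volatility: Seeing without a clock

A schedule changes how quickly a firm travels. We therefore measure paths in a way that ignores speed. A **path** is a function from a subset of $\mathbb R$ to a Euclidean space, with finite total variation $\mathrm{TV}$. Finite sequences are included.

**Definition 3 (volatility).** For the path $x$ of one firm, set

$$T_\lambda(x):=\inf\{\mathrm{TV}(z):\ \sup|z-x|\le\lambda\},\qquad \Phi(x):=4\int_0^\infty T_\lambda(x)\,d\lambda .$$

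For a joint path, set $T_\lambda(w):=\sum_iT_\lambda(w_i)$ and $\Phi(w):=\sum_i\Phi(w_i)$. We call $\Phi$ the **volatility**.

A single jump of size $s$ has volatility $s^2$.

Consider one firm responding to an outside signal $y$:

$$\dot x=\eta(t)\,\big(\nabla f(x)+y(t)\big),\qquad f\in C^2,\quad \nabla^2f\preceq-I.\tag{3}$$

**Proposition 3 (firms do not amplify volatility).** *On a compact interval starting at $0$, let $y$ be a continuous path and let $\eta\ge0$ be integrable. Then*

$$\sqrt{\Phi(x)}\le\sqrt{\Phi(y)}+|\nabla f(x(0))+y(0)|.$$

*The same holds for $x_{t+1}=x_t+\eta_t(\nabla f(x_t)+y_t)$ if also $\nabla^2f\succeq-\beta I$ and $0\le\eta_t\le1/\beta$.*

Interactions can amplify volatility, but only logarithmically.

**Proposition 4 (aggregation).** *There are constants $K_n\ge1$, with $K_n=\frac2\pi\log n+O(\log\log n)$, such that*

$$\sqrt{\Phi(F\circ w)}\le K_nL\sqrt{\Phi(w)}$$

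*for every $L$-Lipschitz map $F$ of $\prod_{i=1}^n\mathbb R^{d_i}$ to itself. Here $w$ is any finite sequence, or any continuous path on a compact interval.*

### 3.3 Energy: Seeing with a common clock

For finite $R$ we use the squared $\dot H^{1/2}$ seminorm, or **energy**,

$$[v]^2:=\frac1\pi\int_0^\infty\frac{\|\Delta_hv\|_2^2}{h^2}\,dh .$$

Energy adds over firms and is invariant under dilations of time. Moreover $[F\circ v]\le L[v]$ when $F$ is $L$-Lipschitz. The logarithm now comes from the firms themselves. Let $\mathcal H$ be the functions in $H^1(\mathbb R)$ that vanish near $-\infty$.

**Proposition 5 (gain of a firm).** *There are constants $1\le\Gamma_R\le\frac2\pi\log R+C\sqrt{1+\log R}$, with $C$ absolute, for which the following holds. Suppose $\nabla f(0)=0$, $\eta(t)\in[a,Ra]$ and $y\in\mathcal H$. Then the solution $x$ of (3) that vanishes near $-\infty$ belongs to $\mathcal H$, and*

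$$[x]\le\Gamma_R[y],\qquad\int\eta\,|\nabla f(x)+y|^2\le\Gamma_R[y]^2 .$$

## 4 Dynamics under fluctuating rates

**Theorem 6 (critical coupling).** *Let $n\ge2$, $1\le R\le\infty$ and $m=\min(n,R)$.*

1. ***Convergence:*** *There are absolute constants $c,C$ such that*
$$\frac c{\log m}\le\kappa^*(n,R)\le\frac C{\log m}.$$
*In particular, $\kappa^*(n,1)=\infty$.*
2. ***Sharp constant:*** *As $m\to\infty$,*
$$\frac1{\kappa^*(n,R)}=\frac2\pi\log m+O\big(\sqrt{\log m}\big).$$
*The error is $O(\log\log n)$ when $R\ge n$.*
3. ***Repulsion:*** *Suppose a fixed point has $S\succ0$ and $\|A\|/\lambda_{\min}(S)<\kappa^*(n,R)$. Then it has a neighborhood that every other trajectory leaves, under every $R$-schedule with given base rates.*

Setting $R=1$ recovers the convergence and repulsion in theorem 5 of Balduzzi et al. At the other extreme, a coupling slightly below $\pi/(2\log n)$ permits every $\infty$-schedule.

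The convergence guarantee has a global form. In an SM-game we can write

$$\xi_i(w)=\nabla f_i(w_i)+F_i(w),\tag{4}$$

where $F_i=\sum_{j\ne i}\nabla_{w_i}g_{ij}$.

**Theorem 7 (global convergence).** *Let $\xi$ be any vector field of the form (4), where $f_i\in C^2$, $\nabla^2f_i\preceq-\mu I$, and $F$ is $L$-Lipschitz. In each case below there is a unique fixed point, and (2) holds on every bounded set $U$.*

1. ***Arbitrary schedules:*** *$LK_n<\mu$, and the firms follow any $\infty$-schedule.*
2. ***Discrete time:*** *$LK_n<\mu$, $\nabla^2f_i\succeq-\beta_iI$, and*
$$w_i(t+1)=w_i(t)+\eta_i(t)\,\xi_i(w(t)),\qquad0\le\eta_i(t)\le1/\beta_i .$$
*Here rounds are defined by sums.*
3. ***Bounded schedules:*** *$L\Gamma_R<\mu$, and the firms follow any $R$-schedule.*

For instance, take $f_i=-\frac12|w_i|^2$ and rates in $\{0,1\}$. The updates $w_i\leftarrow F_i(w)$ then converge in every order that visits each firm infinitely often, provided $L<1/K_n$. The constant $2/\pi$ is optimal here too, see appendix A.

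## 5 Discussion

Zero-sum structure permits arbitrarily strong interactions when learning rates are constant. That protection fades as the rates fluctuate. Theorem 7 does not use the zero-sum condition, whereas example 2 satisfies it. So, to leading order, large markets with widely varying rates have the same worst-case threshold as general games of the form (4).

The threshold is nevertheless generous. A weakly coupled market tolerates fluctuations that are exponentially large in $1/\kappa$, however many firms it contains and however abruptly they change pace.

# APPENDIX

## A Examples and forecasts

**Proof of lemma 1.** Both examples have linear dynamics, so one unbounded trajectory rules out robustness. They can be padded with uncoupled firms of profit $-\frac12w_i^2$.

*Part 1.* In example 1 take $\kappa>8\pi/(R-1)$. Use rates $(R,1)$ when $w_1w_2>0$ and $(1,R)$ otherwise. The clockwise angular speed is

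$$\frac{\kappa(\eta_1w_2^2+\eta_2w_1^2)-(R-1)|w_1w_2|}{|w|^2}\in[\kappa/2,\,2\kappa],$$

so the rule defines a piecewise constant schedule. If $\theta$ is the polar angle, then

$$\frac d{dt}\log|w|\ge-2+\kappa(R-1)|\sin\theta\cos\theta|.$$

Each quarter turn increases $\log|w|$ by at least $(R-1)/4-2\pi/\kappa>0$.

*Part 2.* We first bound $\|A\|$ in example 2. Let $\theta=(2l+1)\pi/k$ with $0\le l<k$. Both $e^{\mathrm i\theta j}$ and $\sin(\pi j/k)$ change sign under $j\mapsto j+k$. Hence the $k$ orthogonal vectors $(e^{\mathrm i\theta j})_j$ are eigenvectors of $A$, with eigenvalues

$$\frac\gamma k\sum_{j=1}^{k-1}\frac{e^{-\mathrm i\theta j}}{\sin(\pi j/k)}=-\mathrm i\,\frac\gamma k\,(k-2l-1).$$

Here the cosines cancel under $j\mapsto k-j$, and the sines are summed using $\sin((2l+1)x)/\sin x=\sum_{|p|\le l}e^{2\mathrm ipx}$. Thus $\|A\|<\gamma$. Every row has the same absolute sum,

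$$\rho:=\frac\gamma k\sum_{j=1}^{k-1}\frac1{\sin(\pi j/k)}\ \ge\ \frac{2\gamma}\pi\sum_{1\le j<k/2}\frac1j\ \ge\ \frac{2\gamma}\pi\log\frac k2 .\tag{5}$$

For large $m$, put $\delta=1/\log m\le1/10$ and $k=\lfloor m\delta^2/12\rfloor$. Choose $\gamma$ so that $\rho=(1+3\delta)/(1-\delta)$. Start in the box $\mathcal B=[1,1+2\delta]^k$. For $i=1,\dots,k$ in turn, give firm $i$ rate $m$ until $w_i=-(1+2\delta)$. All other firms have rate $1$.

While all $|w_j|\le1+3\delta$, we have $|\xi_j|<4$. By continuity, the following therefore holds until the sweep ends or time $\delta/4$ is reached. Each firm moves by less than $\delta$ while at rate $1$. During turn $i$, we have $w_j\le-(1-\delta)$ for $j<i$ and $w_j\ge1-\delta$ for $j>i$. Since $A_{ij}$ has the sign of $i-j$,

$$\xi_i\le(1+2\delta)-\rho(1-\delta)=-\delta .$$

The active firm thus moves monotonically and finishes within time $3/(m\delta)$. Since $3k/(m\delta)\le\delta/4$, the sweep ends in time.

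At its end, $-w\in[1+\delta,1+3\delta]^k\subset(1+\delta)\mathcal B$. By linearity the sweep can be repeated, and the trajectory is unbounded. Sweep durations are bounded below, so the schedule is defined for all time. Finally, (5) gives

$$1/\gamma\ge\frac{2}{\pi\rho}\log\frac k2=\frac2\pi\log m-O(\log\log m).\qquad∎$$

In discrete time, take $k=n$ and any $\rho>1$, start with all coordinates positive, and update $w_i\leftarrow(Aw)_i$ cyclically. Each sweep reverses all signs and multiplies $\min_i|w_i|$ by at least $\rho$. Divergence therefore occurs whenever $\gamma>\pi/(2\log(n/2))$.

**Proof of proposition 2.** Put $V=\frac12\sum_ia_i|\xi_i|^2$ and $v=(a_i\xi_i)_i$. Let $D$ multiply block $i$ by $\eta_i/a_i$, and put $q=\langle v,Dv\rangle$. From $(D-I)(RI-D)\succeq0$ we get the Kantorovich inequality

$$2\sqrt R\,|v||Dv|\le|Dv|^2+R|v|^2\le(R+1)q .$$

Let $\mu(w)=\lambda_{\min}(-S(w))$. Since $S$ is block diagonal and $\langle v,Av\rangle=0$,

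$$\dot V=\langle v,(S+A)Dv\rangle\le-\mu q+\|A\|\sqrt{|v|^2|Dv|^2-q^2}\le-\Big(\mu-\|A\|\frac{R-1}{2\sqrt R}\Big)q .$$

Hence $\dot V\le-cV$ near $w^*$. The Jacobian at $w^*$ is invertible, so $V$ is comparable to $|w-w^*|^2$ there. ∎

## B Volatility

We use three elementary facts.

**(V1)** Restricting a path to fewer times does not increase $T_\lambda$. If a path is cut into consecutive pieces sharing endpoints, their values of $T_\lambda$ sum to at most that of the whole. Linear or constant interpolation of a sequence preserves $T_\lambda$. These claims follow by restricting or interpolating approximants.

**(V2)** Adding approximants gives $T_{\lambda+\lambda'}(x+x')\le T_\lambda(x)+T_{\lambda'}(x')$. Thus $\Phi(x+x')\le\Phi(x)/\theta+\Phi(x')/(1-\theta)$ for $0<\theta<1$, and $\sqrt\Phi$ is a seminorm. Also $T_{\lambda+\epsilon}(x)\le T_\lambda(x')$ if $\sup|x-x'|\le\epsilon$. Consequently the volatility of a continuous path on a compact interval is the supremum of the volatilities of its finite samples.

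**(V3)** For increasing times $t_k$, we have $\sum_k|x(t_k)-x(t_{k-1})|^2\le\Phi(x)$. Indeed, $\sum_k(|x(t_k)-x(t_{k-1})|-2\lambda)_+\le T_\lambda(x)$, and

$$s^2=4\int_0^\infty(s-2\lambda)_+\,d\lambda\qquad(s\ge0).\tag{6}$$

Summing over firms extends (V3) to joint paths.

**Proof of proposition 3.** Two solutions of (3), with signals $y$ and $z$, satisfy

$$\frac d{dt}|x-\tilde x|^2\le\eta\,\big(|y-z|^2-|x-\tilde x|^2\big).\tag{7}$$

Let $y^+$ be $y$ with the extra initial value $-\nabla f(x(0))$. By (V2),

$$\sqrt{\Phi(y^+)}\le\sqrt{\Phi(y)}+|\nabla f(x(0))+y(0)|.$$

It suffices to prove $\Phi(x)\le\Phi(y^+)$.

Let $z$ approximate $y^+$ within $\lambda$, and call its extra value $z_-$. Sampling on a fine grid turns $z$ into a step function within $\lambda+\epsilon$ of $y^+$, without increasing its variation. Let $\tilde x$ solve (3) with signal $z$, starting where $\nabla f(\tilde x(0))=-z_-$. The map $\nabla f$ is a bijection with $1$-Lipschitz inverse. Hence $|x-\tilde x|\le\lambda+\epsilon$ initially, and at all times by (7).

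The residual $e=\nabla f(\tilde x)+z$ vanishes at the extra time. At a jump of $z$, its norm increases by at most the size of the jump. Between jumps, $\dot e=\eta\nabla^2f(\tilde x)e$, so

$$\frac d{dt}|e|\le-\eta|e|=-|\dot{\tilde x}|.$$

Therefore $\mathrm{TV}(\tilde x)\le\mathrm{TV}(z)$, and $T_{\lambda+\epsilon}(x)\le T_\lambda(y^+)$. Integrate in $\lambda$ and let $\epsilon\to0$.

In discrete time, $\|I+\eta_t\nabla^2f\|\le1-\eta_t$. The same proof applies, with the differential inequalities replaced by

$$|x_{t+1}-\tilde x_{t+1}|\le(1-\eta_t)|x_t-\tilde x_t|+\eta_t\lambda,\qquad|\nabla f(\tilde x_{t+1})+z_t|\le|e_t|-|\tilde x_{t+1}-\tilde x_t|.\qquad∎$$

Proposition 4 needs three lemmas. The first expresses volatility as a pairing.

**Lemma 8 (duality).** *For a sequence $x^0,\dots,x^N$ of one firm, there is a sequence $G^0,\dots,G^{N+1}$, vanishing at both ends, such that*

$$\sum_{k=1}^N\langle G^k,x^k-x^{k-1}\rangle=\tfrac12\Phi(x).$$

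*For each $s>0$, it is within $s$ of a sequence that vanishes at both ends and has variation at most $T_s(x)$.*

*Proof.* The minimax theorem and summation by parts give

$$T_\lambda(x)=\max_g\Big\{\sum_{k=1}^N\langle g^k,x^k-x^{k-1}\rangle-\lambda\,\mathrm{TV}(g)\Big\},$$

where $|g^k|\le1$ and $g^0=g^{N+1}=0$. So $\lambda\mapsto T_\lambda$ is convex and Lipschitz. It vanishes for large $\lambda$.

Let $g_\lambda$ be the maximizer of least norm. It is measurable in $\lambda$ and eventually zero. Its affine function supports $T$ at $\lambda$, so $\mathrm{TV}(g_\lambda)=-T'_\lambda$ almost everywhere. Set $G=\int_0^\infty g_\lambda\,d\lambda$. The pairing equals

$$\int_0^\infty(T_\lambda-\lambda T_\lambda')\,d\lambda=2\int_0^\infty T_\lambda\,d\lambda=\tfrac12\Phi(x).$$

The required approximant is $\int_s^\infty g_\lambda\,d\lambda$. ∎

For periodic functions, define energy by taking the $L^2$ norm over one period. In both settings, Parseval's identity expresses $[v]^2$ as the integral or sum of $|\omega||\hat v(\omega)|^2$. Hence, for $H^1$ functions,

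$$\Big|\int\langle u,\dot v\rangle\,dt\Big|\le[u][v].\tag{8}$$

For a closed polygon, define $T^\circ_\lambda$ and $\Phi^\circ$ using closed approximants. Clearly $\Phi\le\Phi^\circ$.

**Lemma 9 (choosing a clock).** *Let $u$ be a closed polygon with $p$ blocks and $M\ge3$ edges. It has a periodic, piecewise linear parametrization such that*

$$\pi[u]^2\le(\log p+2\log\log M+12)\,\Phi^\circ(u).$$

*Proof.* The constant case is trivial, so normalize $\Phi^\circ(u)=1$. Let $v_k$ be the largest sum of squared increments along a subsequence of the vertices $u^0,\dots,u^k$. Then $v_M\le1$ by (V3), and $|u^k-u^j|^2\le v_k-v_j$ for $j\le k$. Visit $u^k$ at time $2v_k+k/M$. The period is $P\le3$.

We claim that

$$|u(t)-u(s)|^2\le t-s\qquad(s\le t).\tag{9}$$

For vertices in the same period, this holds with a factor $\frac12$ to spare. For vertices in different periods, pass through $u^0$ and use $|a+b|^2\le2|a|^2+2|b|^2$. Convexity on each pair of edges extends it to all times.

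Each edge takes time at least $1/M$, so (9) gives $|\dot u|^2\le M$. Also, $u$ has diameter at most $1$. The ranges $h<1/M$ and $h>1$ therefore each contribute at most $P$ to $\pi[u]^2$.

For the remaining $h$, put $\alpha_i=|\Delta_hu_i(t)|$ and $\delta=1/(\sqrt p\log M)$. Since $\sum_i\alpha_i^2\le h$, identity (6) gives

$$\sum_i\alpha_i^2\le2\delta\sqrt p\,h+4\int_{\delta\sqrt h/2}^{\sqrt h/2}\sum_i(\alpha_i-2\lambda)_+\,d\lambda .$$

The first term contributes $2\delta\sqrt p\,P\log M=2P$.

A periodic approximant $z_i$ within $\lambda$ of $u_i$ satisfies $(\alpha_i-2\lambda)_+\le|\Delta_hz_i|$. Thus $\int_0^P(\alpha_i-2\lambda)_+\,dt\le hT^\circ_\lambda(u_i)$. The second term contributes at most

$$4\int_0^\infty\frac{dh}h\int_{\delta\sqrt h/2}^{\sqrt h/2}T_\lambda^\circ(u)\,d\lambda=\log\delta^{-2}.$$

The total is at most $4P+\log\delta^{-2}$. ∎

**Lemma 10 (short sequences).** *If $F$ is $1$-Lipschitz and $w$ has at most $N\ge1$ steps, then $\Phi(F\circ w)\le K(n,N)^2\,\Phi(w)$, where*

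$$K(n,N):=\tfrac2\pi\big(\log(2n)+2\log\log(4N+2)+12\big).$$

*Proof.* We may assume there are $N$ steps and that $y=F\circ w$ has $\Phi(y)>0$. Apply lemma 8 to each $y_i$ to obtain $G=(G_i)_i$. Put $\theta=\sqrt{\Phi(w)/\Phi(y)}$ and form the staircase

$$(w^0,0),\ (w^0,\theta G^1),\ (w^1,\theta G^1),\ (w^1,\theta G^2),\ \dots,\ (w^N,\theta G^N),\ (w^N,0).$$

Retrace it with $G$ replaced by $-G$. The result is a closed polygon $u=(W,Z)$ with $2n$ blocks and $4N+2$ edges.

Approximants can be retraced in the same way, because those of $G$ vanish at both ends. Hence

$$\Phi^\circ(u)\le2\Phi(w)+2\theta^2\Phi(y)=4\Phi(w).$$

Use the clock of lemma 9. Since $Z$ is constant whenever $W$ moves, each half of the polygon contributes $\theta\Phi(y)/2$ to $\oint\langle Z,dF(W)\rangle$. By (8),

$$\theta\,\Phi(y)\le[Z][F\circ W]\le[Z][W]\le\tfrac12[u]^2\le K(n,N)\,\Phi(w).\qquad∎$$

**Proof of proposition 4.** We remove the dependence on $N$ by cutting the path into short pieces and averaging over scales. Assume $L=1$ and $n\ge2$. By (V1), we may assume $w$ is continuous. Put $y=F\circ w$.

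Let $\nu(s)$ be the largest number of non-overlapping intervals over which $w$ has an increment of norm at least $s$. Approximating every block within $s/(4\sqrt n)$ shows that $s\nu(s)/2\le T_{s/(4\sqrt n)}(w)$. Therefore

$$\int_0^\infty s^2\nu(s)\,\frac{ds}s\le2\sqrt n\,\Phi(w).\tag{10}$$

Fix an integer $B\ge2$, and put $H=nB$ and $K=K(n,H^2)$. Given $\epsilon>0$, sample $w$ initially and whenever it reaches distance $\epsilon$ from the last sample. The resulting sequence $z$ has at most $\nu(\epsilon)$ steps, each of length $\epsilon$. By (V1) and (V2),

$$T_{\lambda+\epsilon}(y)\le T_\lambda(F\circ z),\qquad T_\lambda(z)\le\min\{T_\lambda(w),\ \sqrt n\,\epsilon\,\nu(\epsilon)\}.$$

Cut $z$ into pieces $z^{(j)}$ sharing endpoints. End a piece as soon as it has $H^2$ steps or is at distance at least $H\epsilon$ from its start. The number of cuts is

$$q\le\nu(\epsilon)/H^2+\nu(H\epsilon),$$

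and $T_\lambda(z^{(j)})=0$ for $\lambda\ge2H\epsilon$.

Joining approximants costs at most $2\lambda$ per block at each cut. So

$$T_\lambda(F\circ z)\le\sum_jT_\lambda(F\circ z^{(j)})+2n\lambda q.$$

Integrate over $0\le\lambda\le B\epsilon$, and apply lemma 10 and then (V1):

$$\begin{aligned}4\int_\epsilon^{B\epsilon}T_\lambda(y)\,d\lambda&\le K^2\sum_j\Phi(z^{(j)})+4nB^2\epsilon^2q\\&\le K^2\Big(4\int_{\epsilon/n}^{2H\epsilon}T_\lambda(w)\,d\lambda+\frac{4\epsilon^2\nu(\epsilon)}{\sqrt n}\Big)+\frac4n\Big(\epsilon^2\nu(\epsilon)+(H\epsilon)^2\nu(H\epsilon)\Big).\end{aligned}$$

Now integrate against $d\epsilon/\epsilon$ and use (10):

$$\Phi(y)\log B\le\Big(K^2\big(\log(2n^2B)+8\big)+\frac{16}{\sqrt n}\Big)\Phi(w).$$

Choose $B=\lceil\exp(\log^2n)\rceil$. Then $K=\frac2\pi\log n+O(\log\log n)$, and we may take $K_n=K\cdot(1+O(1/\log n))$. ∎

## C Energy

**Proof of proposition 5.** Dilate time so that $1\le\eta\le R$. Comparing with the zero solution in (7) shows that $x$ is bounded and square integrable. Since $\nabla f$ is locally Lipschitz, $x\in\mathcal H$.

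Put $e=\nabla f(x)+y$, $Q=\int\eta|e|^2$ and $Y=[y]$. As $x\to0$ at both ends, (8) gives

$$Q=\int\langle\dot x,\nabla f(x)+y\rangle=\int\langle\dot x,y\rangle\le[x]\,Y.\tag{11}$$

The second claim thus follows from the first.

*Step 1: short and long time scales.* We have $\|\dot x\|_2^2\le RQ$ and $\|e\|_2^2\le Q$. For $h\le1/R$, use $\|\Delta_hx\|_2\le h\|\dot x\|_2$. For $h\ge1$, use $|\Delta_hx|\le|\Delta_hy|+|\Delta_he|$, which follows from strong concavity. This gives

$$\pi[x]^2\le9Q+2\pi Y^2+\int_{1/R}^1\frac{\|\Delta_hx\|_2^2}{h^2}\,dh .\tag{12}$$

The integral is at most $RQ$. By (11), the number $\Gamma:=\max\{1,\sup_{y\ne0}[x]/[y]\}$ is therefore finite, and $Q\le\Gamma Y^2$.

*Step 2: smoothing the signal.* Let $\bar y$ be the centered moving average of $y$ over a window of length $\sigma=1/(R\Gamma)$. The Fourier multiplier is $\sin u/u$ with $u=\sigma\omega/2$, and $(1-\sin u/u)^2\le2|u|$. Hence

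$$[\bar y]\le Y,\qquad\|y-\bar y\|_2^2\le\sigma Y^2.$$

Let $\tilde x$ and $\tilde e$ be the solution and residual for the signal $\bar y$. Put $v=x-\tilde x$. By (7) and (11),

$$\int\eta|v|^2\le Y^2/\Gamma,\qquad\int|\dot v|^2/\eta\le4\Gamma Y^2,\qquad\text{so}\qquad\int|v||\dot v|\le2Y^2 .$$

Real numbers satisfy $(b-b')^2\le2\big|b|b|-b'|b'|\big|$. Applying this to the component of $v$ along $\Delta_hv(t)$ gives $|\Delta_hv(t)|^2\le4\int_t^{t+h}|v||\dot v|$. Thus

$$\|\Delta_hv\|_2^2\le8hY^2.\tag{13}$$

*Step 3: volatility of the smoothed signal.* Fix $h\le1$, and let $\ell\in[\Gamma,2\Gamma]$ be an integer multiple of $h$. For any offset $s$, put $I_j=[s+j\ell,s+(j+1)\ell]$. We claim that

$$\sum_j\Phi(\bar y|_{I_j})\le\frac{4\Lambda}\pi Y^2,\qquad\Lambda:=\log(2R\Gamma^2)+5.\tag{14}$$

By (V2), it suffices to bound the total volatility $E$ of finite samples from finitely many windows. Apply lemma 8 to each sample. Let $G$ equal $G^k$ between the corresponding sample times, and zero elsewhere. Then $\int\langle G,\dot{\bar y}\rangle=E/2$.

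The approximants in lemma 8 vanish at both ends, so they can be concatenated. Hence $\Phi(G)\le E$. Averaging (V3) over grids of spacing $t$ gives $\|\Delta_tG\|_2^2\le tE$. On each window, (V3) also bounds $|G|^2$ by the volatility of that sample. So $\|G\|_2^2\le\ell E$.

The moving average $\bar G$ has derivative of norm $\|\Delta_\sigma G\|_2/\sigma$. Consequently

$$\|\Delta_t\bar G\|_2^2\le E\min\{t^2/\sigma,\ t,\ 4\ell\}.$$

Splitting the energy integral at $\sigma$ and $\ell$ yields $\pi[\bar G]^2\le E(\log(\ell/\sigma)+5)\le E\Lambda$. By (8),

$$E/2=\int\langle\bar G,\dot y\rangle\le Y\sqrt{E\Lambda/\pi},$$

which proves (14).

*Step 4: intermediate time scales.* Apply (V3) and proposition 3 in each window:

$$\Big(\sum_{k\in\mathbb Z}|\Delta_h\tilde x(s+kh)|^2\Big)^{1/2}\le2Y\sqrt{\Lambda/\pi}+\Big(\sum_j|\tilde e(s+j\ell)|^2\Big)^{1/2}.$$

Take the root mean square over $s\in[0,\ell]$. The left side becomes $h^{-1/2}\|\Delta_h\tilde x\|_2$, and the last term becomes $\|\tilde e\|_2/\sqrt\ell\le Y$. Together with (13),

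$$h^{-1/2}\|\Delta_hx\|_2\le\big(2\sqrt{\Lambda/\pi}+4\big)Y .$$

Substitute in (12) and take the supremum over $y$:

$$\pi\Gamma^2\le9\Gamma+2\pi+\big(2\sqrt{\Lambda/\pi}+4\big)^2\log R .$$

Since $\sqrt{\Lambda\log R}\le\Lambda\le\log R+2\log\Gamma+6$, it follows that

$$\Gamma\le\frac2\pi\log R+C\big(\sqrt\Gamma+\sqrt{1+\log R}\big).$$

This first gives $\Gamma\le C(1+\log R)$. Substituting that bound back gives the claim. ∎

## D Proofs of the theorems

**Proof of theorem 7.** Divide $\xi$ by $\mu$ and multiply the rates by $\mu$, so that $\mu=1$. Any $\lceil1/\mu\rceil$ consecutive original rounds contain a new round, so this only affects the constants in (2).

As $L<1$, the map $w\mapsto\big((\nabla f_i)^{-1}(-F_i(w))\big)_i$ is a contraction. Hence $\xi$ has a unique zero, which we translate to the origin. Moving constants between $\nabla f_i$ and $F_i$, we may assume both vanish there. Note that $|\xi(w)|\ge(1-L)|w|$.

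*Parts 1 and 2.* On any compact interval of existence starting at $0$, the volatility is finite. Propositions 3 and 4, with Minkowski's inequality, give

$$\sqrt{\Phi(w)}\le K_nL\sqrt{\Phi(w)}+|\xi(w(0))|,\qquad\text{so}\qquad\sqrt{\Phi(w)}\le b:=\frac{|\xi(w(0))|}{1-K_nL}.$$

By (V3), the trajectory stays within $b$ of $w(0)$, and so exists for all time. Restarting at time $s$ gives

$$|w(t)|\le C|\xi(w(s))|\qquad(t\ge s).\tag{15}$$

All trajectories from $U$ lie in a fixed ball, on which $\xi$ has some Lipschitz constant $\beta$.

Among any $k$ non-overlapping rounds, (V3) provides one, say $[s,t]$, on which $w$ has diameter at most $b/\sqrt k$. Compare $w_i(t)-w_i(s)=\int_s^t\eta_i\xi_i(w)$ with $\xi_i(w(t))\int_s^t\eta_i$. Since $\int_s^t\eta_i\ge1$,

$$|\xi_i(w(t))|\le(1+\beta)\,b/\sqrt k\qquad\text{for every }i.$$

So for a fixed $k$, independent of the schedule, $|\xi|$ falls to at most half its initial value at the end of one of the first $k$ rounds. Restarting there repeatedly and using (15) proves (2). In discrete time, replace the integrals by sums.

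*Part 3.* We first absorb the initial condition into the signal. Put $\eta_i=a_i$ for $t<0$, and $w=0$ for $t\le-1$. On $[-1,0]$, let $w$ be the cubic with $w(-1)=\dot w(-1)=0$, the given value $w(0)$, and $\dot w_i(0)=a_i\xi_i(w(0))$.

Define $p_i=\dot w_i/a_i-\xi_i(w)$ on $[-1,0]$, and $p=0$ elsewhere. For $w(0)$ in a bounded set, $p$ is Lipschitz with constant $C|w(0)|$. Hence $[p]\le C|w(0)|$.

Fix $t_1$ in the interval of existence. Let $X<\infty$ be the infimum of $[\tilde w]$ over all $\tilde w\in\mathcal H$ that agree with $w$ up to time $t_1$. For such $\tilde w$, feed the signal $y=F\circ\tilde w+p\in\mathcal H$ to the firms. By uniqueness, their response $x\in\mathcal H$ also agrees with $w$ up to time $t_1$. Proposition 5 gives

$$X\le[x]\le\Gamma_R\big(L[\tilde w]+[p]\big),\qquad\sum_i\int_0^{t_1}\eta_i|\xi_i(w)|^2\le\Gamma_R\big(L[\tilde w]+[p]\big)^2 .$$

Take the infimum over $\tilde w$ and use $L\Gamma_R<1$. We obtain $X\le C|w(0)|$, and then

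$$\int_0^{t_1}\big(|w|^2+|\dot w|^2\big)\le C|w(0)|^2,$$

uniformly in $t_1$ and the schedule. So the solution is global.

Put $E(t)=\int_t^\infty(|w|^2+|\dot w|^2)$. Since $|w(t)|^2\le E(t)\le E(0)$, all trajectories from $U$ stay in a bounded set. Restarting at time $t$ now gives

$$E(t)\le C|w(t)|^2\le-CE'(t)$$

almost everywhere. Thus $E$, and hence $w$, decays exponentially. ∎

**Proof of theorem 6.** We first show that

$$1/\kappa^*(n,R)\le\min(K_n,\Gamma_R),\tag{16}$$

where $\Gamma_\infty:=\infty$. Let the origin be a stable fixed point with $\kappa\min(K_n,\Gamma_R)<1$. Put $S_0=S(0)$ and $\mu=\lambda_{\min}(-S_0)$.

The map $\xi(w)-S_0w$ has derivative $A(0)$ at the origin. On a small closed ball it is therefore $L$-Lipschitz, with $L\min(K_n,\Gamma_R)<\mu$. Compose it with the nearest-point projection onto that ball to obtain a globally $L$-Lipschitz map $F$.

Since $S_0$ is block diagonal, theorem 7 applies to $S_0w+F(w)$. By (2), trajectories that start near enough to the origin stay in the ball, where this field equals $\xi$. This proves (16).

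Part 2 follows from (16) and lemma 1. It implies part 1 for $m$ above some absolute $m_0\ge2$. For $2\le m\le m_0$, inequality (16) bounds $\kappa^*$ below by a positive constant, and lemma 1 gives $\kappa^*(n,R)\le\kappa^*(n,2)\le8\pi$. For $1<m<2$ we have $m=R$. Then proposition 2 and lemma 1 give

$$\frac1{\log R}\le\frac{2\sqrt R}{R-1}\le\kappa^*(n,R)\le\frac{8\pi}{R-1}\le\frac{8\pi}{\log R}.$$

For $R=1$, proposition 2 applies at every coupling.

For part 3, negate all profits. This gives an SM-game in which $w^*$ is stable and $R$-robust, with a neighborhood $U$ that we may take to be bounded. Reversing a trajectory and its schedule on $[0,t]$ produces a trajectory of the new game with the same number of rounds. So whenever $w(t)\in U$,

$$|w(0)-w^*|\le Ce^{-c\,r(t)}|w(t)-w^*|.$$

Since $r(t)\to\infty$, a trajectory with $w(0)\ne w^*$ cannot remain in $U$. ∎
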